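# The worth of a noisy sample for manifold data in high-dimensional spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generative models are often trained on a few clean samples and many noisy ones. We determine how accurate such a model can be under the manifold hypothesis. The data distribution has a $C^s$ density on an unknown $d$-dimensional $C^\beta$ manifold in $\mathbb R^D$, where $d\ge3$, $\beta\ge 2$ and $0<s\le\beta-1$. We observe $m$ clean samples and $n$ samples corrupted by $\mathcal N(0,\sigma^2I_D)$ noise. We find the minimax Wasserstein-1 risk up to constant factors, simultaneously for all $m$, $n$, $\sigma$ and $D\ge d+2$. It is the sum of a density term, which does not involve $D$, and a geometry term. For the geometry, the worth of a noisy sample is inversely proportional to $D$. Consequently, for small $\sigma$, a vanishing fraction of clean samples makes the noisy samples as good as clean ones in every dimension, even when they are useless alone. We find the exact order of this fraction and show that no such complementarity exists in bounded dimension. With fixed $\sigma$ and no clean data, the rate is $(\log\log n/\log n)^{s+1}+(D/n)^{\beta/(4\beta+2d)}$ for $D\le n$.

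## 1 Introduction

A generative model turns finitely many samples of an unknown distribution $p_0$ into a distribution $\hat p$ from which new samples are drawn. A diffusion model (DM) does this by reversing a process that adds Gaussian noise to the data. Up to rescaling, the law of that process at any positive time is $p_0*\mathcal N(0,\sigma^2I_D)$ for some $\sigma$.

In many applications most of the training set has already been noised in this way by the measuring device. We therefore consider the observations

$$X_1,\dots,X_m\sim p_0,\qquad Y_i=X_i'+\sigma\xi_i,\quad X_i'\sim p_0,\quad \xi_i\sim\mathcal N(0,I_D),\quad 1\le i\le n. \tag{1}$$

All variables are independent, $\sigma>0$ is known, and $m,n\ge0$. The distribution $p_0$ is supported on an unknown $d$-dimensional manifold $\mathcal M\subset\mathbb R^D$. The goal is to generate clean samples.

### 1.1 Inertia update and noisy training data

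A DM that uses the exact empirical score returns its training points. Lyu, Nguyen, Qian and Tong [19] showed how to avoid this memorization: stop the reverse process early and finish with one *inertia update*. With $m$ clean samples, their inertia diffusion model (IDM) has Wasserstein-1 error $\widetilde O(m^{-2/(d+4)})$, whatever the value of $D$.

Their key observation is that the inertia update is a Nadaraya–Watson estimator, and that it removes the normal component of Gaussian noise. It does so even when the noise is far longer than the reach of $\mathcal M$.

Independence of $D$ is lost when the training set is noisy. Once $\sigma\sqrt D$ exceeds the bandwidth by a logarithmic factor, IDM copies its training points again (Proposition 2.1). However, the observation of [19] suggests a remedy. If clean samples can remove the normal noise that the sampler adds, they should also be able to remove the normal noise of other training points. The clean samples would then only have to locate the manifold, and the noisy samples could supply the density on it.

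We show that this division of labor works, and we determine exactly when it is needed.

### 1.2 Generalization from clean and noisy samples

Write $\bar\sigma=\min\{\sigma,1\}$. For a resolution $t\in(0,1]$, define

$$\omega(t)=\Big(1+\frac{\sigma^2}{t}\Big)^{-1/t},\qquad 
\nu(t)=\frac{t^{2\beta}}{\sigma^2}\,\omega(t)+\frac{t^{4\beta+d}}{(\sigma\vee t)^4(\bar\sigma\vee t)^d},$$

and

$$I_{\rm den}(t)=t^{2s+d}\big(m+n\,\omega(t)\big),\qquad I_{\rm geo}(t)=t^d\Big(m+n\,\frac{\nu(t)}{D}\Big). \tag{2}$$

Let $h_*$ be the largest $t\in(0,1]$ with $I_{\rm den}(t)\le1$. Let $r_*$ be the largest $t\in(0,1]$ with $I_{\rm geo}(t)\le1$.

**Theorem 1.1 (Informal).** *For $C^s$ densities on $C^\beta$ manifolds of dimension $d$,*

$$\inf_{\hat p}\ \sup_{p_0}\ \mathbb E\,W_1(\hat p,p_0)\ \asymp\ h_*^{\,s+1}+r_*^{\,\beta}.$$

*The constants do not depend on $m$, $n$, $D$ or $\sigma$.*

Thus a noisy sample has two prices. At resolution $t$, it counts as $\omega(t)$ clean samples for the density and as $\nu(t)/D$ clean samples for the geometry.

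To see the consequences, suppose $m\le n$ and $\sigma\le n^{-1/(2s+d)}$. The length $\sigma\sqrt D$ of the noise can still be arbitrarily large. The rate becomes

$$n^{-\frac{s+1}{2s+d}}+\min\Big\{(1+m)^{-\frac\beta d},\ \Big(\frac{\sigma^2D}{n}\Big)^{\frac{\beta}{2\beta+d}}\Big\}. \tag{3}$$

Now take $D\ge n/\sigma^2$. The noisy samples alone leave an error of order one. The clean samples alone give $m^{-(s+1)/(2s+d)}$. Together they achieve the rate of $n$ *clean* samples if and only if

$$m\gtrsim n^\gamma,\qquad \gamma=\frac{d(s+1)}{\beta(2s+d)}<1.$$

For example, $d=10$, $s=1$ and $\beta=4$ give $\gamma=5/12$. In the same regime, the criterion of [19] for generalization, an error much smaller than the memorization rate $n^{-1/d}$, can be met if and only if $m\gg n^{1/\beta}$.

The rate in Theorem 1.1 is attained by the following procedure. Each step uses its own part of the data.

**Algorithm 1: Generation from clean and noisy samples**

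1. Find a constant number of points that roughly cover $\mathcal M$. Attach a linear chart to each such point $w$.
2. In each chart, estimate the density of the $d$ coordinates by $\hat f_w$.
3. In each chart, estimate the map from coordinates back to $\mathcal M$ by $\hat\varphi_w$. Depending on the dominant term of $I_{\rm geo}$, use interpolation of clean samples, regression on noisy samples, or local principal component analysis (PCA) followed by regression.
4. Draw $(w,u)$ with density $\hat f_w(u)$ and output $\hat\varphi_w(u)$.

### 1.3 Literature review

One line of work concerns clean data. The exponent $(s+1)/(2s+d)$ is due to Niles-Weed and Berthet [21] in Euclidean space and to Divol [9] on an unknown manifold. The manifold itself can be learned with the faster exponent $\beta/d$ [1]. Rates for DMs on manifolds are proved in [25, 2, 12], and [22] shows that a DM can learn the manifold before it learns the density. The gap between these two exponents is the reason that $\gamma<1$.

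A second line concerns noisy manifold data without clean samples. For fixed Gaussian noise and fixed $D$, Genovese, Perone-Pacifico, Verdinelli and Wasserman [13] give logarithmic upper and lower bounds for estimating the manifold, with different exponents. Without a manifold assumption, the Wasserstein deconvolution rate is $(\log n)^{-1/2}$ [7]. Logarithmic rates with unknown noise are obtained in [5]. Compact support is known to improve Gaussian deconvolution [20, 26]. For small noise, manifold fitting methods reach Hausdorff error of order $\sigma^2$, up to a logarithm [11, 27]. To our knowledge, matching bounds for the distribution, jointly in $(n,D,\sigma)$, were not known even for $m=0$.

The closest work is by Daras, Cherapanamjeri and Daskalakis [6], who asked how much a noisy image is worth. They found experimentally that a small clean set together with a large noisy set can nearly match a large clean set, while neither does so alone. Related evidence appears in [18]. The theory in [6] treats distributions with finitely many atoms. It follows the analysis of Gaussian mixtures by Doss, Wu, Yang and Zhou [10], whose rate $(D/n)^{1/4}+n^{-1/(4k-2)}$ for $k$ atoms also separates a high-dimensional term from a deconvolution term. Theorem 1.1 answers the question of [6] for smooth distributions on manifolds.

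Several tools are borrowed. Removing Gaussian noise by adding imaginary noise is due to Stefanski [24]. Corrected local polynomial regression appears in [8]. Reduction by PCA is used in [10, 11]. Interpolation at random points without logarithmic loss is studied in [15, 16]. Our lower bounds use moment matching as in [26].

### 1.4 Our contribution

1. We obtain the minimax risk for (1) in all regimes, with no logarithmic gap.
2. We prove that clean and noisy samples are complements in high dimension, and we find the number of clean samples required. In bounded dimension, using both kinds is only a constant factor better than using the better kind alone.
3. We identify two ways in which noisy samples reveal the manifold. Local means give the first term of $\nu$. Well below the noise level, local covariances take over and give the second term. For fixed $\sigma$ and $m=0$, the geometry therefore costs $D\varepsilon^{-4-2d/\beta}$ samples at accuracy $\varepsilon$. The superpolynomial cost of deconvolution is added to this number and is not multiplied by $D$.

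The result is statistical. Our estimator knows $\sigma$ and the parameters of the class, and it is not a trained score network. We report no experiments.

### 1.5 Notation and convention

We fix $d\ge3$, $\beta\ge2$, $0<s\le\beta-1$, and a number $L$ that is sufficiently large in terms of $d,s,\beta$. A *constant* depends only on these four numbers. The symbols $c,C,O,\lesssim,\asymp$ refer to constants. We always assume $D\ge d+2$.

The norm $\|f\|_{C^\alpha}$ bounds the partial derivatives of order at most $\lceil\alpha\rceil-1$, and the Hölder seminorm of exponent $\alpha-\lceil\alpha\rceil+1$ of the highest ones. Vector values are measured in Euclidean norm. We write $B(x,t)$ for a ball, $d_H$ for Hausdorff distance, $\varphi_\#f$ for a push-forward, and $P_V$ for the orthogonal projection onto $V$. We set $b=\lceil\beta\rceil$.

The functions $\omega$ and $\nu$ are continuous and nondecreasing. For $t\le1\le\lambda$,

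$$e^{-\sigma^2/t^2}\le\omega(t)\le t^2/\sigma^2,\qquad \omega(t/\lambda)\le\omega(t)^\lambda. \tag{4}$$

In particular, for $t\ge\sigma$ the second term of $\nu(t)$ is at most $e$ times the first, and $\nu(t)\asymp t^{2\beta}/\sigma^2$.

## 2 Method and analysis

### 2.1 Derivation of the method

**Assumption 2.1.** The following hold.

1. $\mathcal M$ is a compact $d$-dimensional submanifold without boundary, contained in the unit ball of $\mathbb R^D$.
2. For each $x\in\mathcal M$ there is a map $G_x:T_x\mathcal M\to N_x\mathcal M$ with $G_x(0)=0$, $\nabla G_x(0)=0$ and $\|G_x\|_{C^\beta}\le L$. Inside $B(x,1/L)$, the manifold coincides with the image of $\Phi_x(v)=x+v+G_x(v)$.
3. $p_0$ has a density on $\mathcal M$ with values in $[1/L,L]$, and $\|p_0\circ\Phi_x\|_{C^s}\le L$ on $\Phi_x^{-1}(B(x,1/L))$.

Let $\mathcal R(m,n)=\inf_{\hat p}\sup_{p_0}\mathbb E\,W_1(\hat p,p_0)$. The supremum is over Assumption 2.1. The infimum is over all probability measures computed, possibly at random, from (1).

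We first record why IDM is not enough. When it is trained on $Y_1,\dots,Y_n$ with bandwidth $h$, it picks a uniform index $J$ and a vector $\xi\sim\mathcal N(0,I_D)$. It then returns the average of the $Y_i$ with weights proportional to $\exp(-\|Y_J+h\xi-Y_i\|^2/2h^2)$.

**Proposition 2.1.** *Suppose $n\ge2$, $D\ge C\log n$ and $\sigma^2D\ge Ch^2\log n$. With probability at least $1-1/n$, the weight of $Y_J$ is at least $1-1/n$.*

The proof is in Section 3.8. The cause is that distances between noisy points accumulate noise from all $D$ coordinates. We will compute weights inside a subspace of constant dimension instead.

Let $\ell$ be a small constant. A *pilot* is a set $Z\subset\mathbb R^D$ of at most $C$ points with $d_H(Z,\mathcal M)\le\ell^2$. We write $\mathcal E=\operatorname{span}Z$ and $\Pi=P_{\mathcal E}$.

**Proposition 2.2 (Charts).** *From a pilot alone one can construct, for each $w\in Z$, a $d\times D$ matrix $A_w$ with orthonormal rows in $\mathcal E$, with the following property. Put $u_w(y)=A_w(y-w)$. There is a map $\varphi_w:B(0,10\ell)\subset\mathbb R^d\to\mathcal M$ such that:*

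1. *$u_w(\varphi_w(u))=u$, $\ \|\varphi_w(u)-w\|\le\|u\|+\ell$, and $\|\varphi_w\|_{C^\beta}\le C$.*
2. *The image $\mathcal M_w$ of $\varphi_w$ contains every $x\in\mathcal M$ with $\|\Pi x-w\|\le9\ell$.*
3. *On $\mathcal M_w$ we have $p_0=(\varphi_w)_\#q_w$, where $q_w\ge c$ and $\|q_w\|_{C^s}\le C$.*

**Proposition 2.3 (Pilot).** *A pilot can be computed from $m$ clean samples with failure probability at most $Ce^{-cm}$. It can be computed from $n\ge2$ noisy samples with failure probability at most*

$$C\Big(\sigma^2\sqrt{D/n}+\sigma^2D/n+n^{-1/2}+(1+\sigma^2)^C/n\Big).$$

Both are proved in Section 3.2. In Propositions 2.4–2.7 the pilot is fixed and the samples are independent of it.

### 2.2 The density does not see the ambient dimension

Choose smooth functions $\chi_w\ge0$ on $\mathcal E$, supported in $B(w,2\ell)$, whose sum is one on $\bigcup_wB(w,\ell)$. Their derivatives of each order can be bounded by constants. We regard a function on $\mathcal E$ as a function on $\mathbb R^D$ by composing it with $\Pi$. Then

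$$p_0=\sum_w(\varphi_w)_\#f_w,\qquad f_w=(\chi_w\circ\varphi_w)\,q_w.$$

Each $f_w$ is supported in $B(0,2\ell)$ and has bounded $C^s$ norm.

**Proposition 2.4.** *Let $h\in(0,1]$. From $n$ noisy samples one can compute functions $0\le\hat f_w\le C$, supported in $B(0,2\ell)$ and of total mass one, such that*

$$\mathbb E\,W_1\Big(\sum_w(\varphi_w)_\#\hat f_w,\ p_0\Big)\lesssim h^{s+1}+\frac{h}{\sqrt{nh^d\omega(h)}}.$$

*The same holds for clean samples, with $n\omega(h)$ replaced by $m$.*

The proof is in Section 3.3.

### 2.3 Three ways to learn the geometry

It remains to estimate the maps $\varphi_w$, which take values in $\mathbb R^D$. All our estimates take values in the unit ball.

**Proposition 2.5 (Interpolation).** *From $m\ge1$ clean samples one can compute $\hat\varphi_w$ such that $\mathbb E\|\hat\varphi_w(u)-\varphi_w(u)\|\lesssim m^{-\beta/d}$ for all $\|u\|\le2\ell$.*

**Proposition 2.6 (Regression).** *Let $V\supset\mathcal E$ be a given subspace, let $r\in(0,1]$, and put $p=2+1/s$. Suppose $\Delta:=(nr^d\omega(r))^{-1/2}\le1$. From $n$ noisy samples one can compute $\hat\varphi_w$ such that, for all $\|u\|\le2\ell$,*

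$$\mathbb E\|\hat\varphi_w(u)-P_V\varphi_w(u)\|\lesssim r^\beta+\sigma\sqrt{\dim V}\,\Delta+\Delta^p.$$

Both are proved in Section 3.4. The second estimator is a higher-order version of the Nadaraya–Watson estimator, corrected for noise.

With $V=\mathbb R^D$, its sample size is proportional to $D/\omega(r)$. This is wasteful when $r$ is far below $\sigma$. In that case we first reduce the dimension.

**Proposition 2.7 (Local PCA).** *Let $r\le\bar\sigma$ and $\Lambda=\big(\sigma^4\bar\sigma^dD/(nr^{2d})\big)^{1/2}$. From $n$ noisy samples one can compute a subspace $V\supset\mathcal E$ with $\dim V\lesssim r^{-d}$ and*

$$\mathbb E\int\operatorname{dist}(x,V)^2\,p_0(dx)\lesssim r^{2\beta}+\Lambda+\Lambda^2/r^2+(nr^d)^{-1/2}.$$

The proof is in Section 3.5.

### 2.4 No method does better

**Proposition 2.8.** *We have $\mathcal R(m,n)\gtrsim h_*^{s+1}$ and $\mathcal R(m,n)\gtrsim r_*^\beta$.*

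The proof is in Section 3.6. Both bounds use random perturbations that are orthogonal to all polynomials of low degree. For the first we perturb the density. For the second we bend the manifold independently in $D-d-1$ directions.

### 2.5 Conclusion

These propositions give the precise form of Theorem 1.1.

**Theorem 2.9.** *For all $m,n\ge0$, $D\ge d+2$ and $\sigma>0$,*

$$c\,\big(h_*^{s+1}+r_*^\beta\big)\le\mathcal R(m,n)\le C\,\big(h_*^{s+1}+r_*^\beta\big),$$

*where $c,C>0$ depend only on $d,s,\beta,L$.*

**Corollary 2.10.** *Let $n\ge16$.*

*(a) If $m\le n$ and $\sigma\le n^{-1/(2s+d)}$, then $\mathcal R(m,n)$ is of the order (3).*

*(b) With constants that also depend on $\sigma$,*

$$\mathcal R(m,n)\asymp\min\Big\{(1+m)^{-\frac{s+1}{2s+d}},\Big(\frac{\log\log n}{\log n}\Big)^{s+1}\Big\}+\min\Big\{(1+m)^{-\frac\beta d},\Big(\frac Dn\Big)^{\frac\beta{4\beta+2d}}\Big\}.$$

*(c) With constants that also depend on $D$, but not on $\sigma$,*

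$$\mathcal R(m,n)\asymp\min\{\mathcal R(m,0),\mathcal R(0,n)\}.$$

The proofs are in Section 3.7.

## 3 Proofs of the theoretical results

We use three elementary consequences of Assumption 2.1. Let $x\in\mathcal M$.

* **(G1)** $p_0(B(x,t))\asymp t^d$ for $0<t\le2$.
* **(G2)** Let $J_x$ be the span of the Taylor coefficients of $\Phi_x$ at $0$ of order less than $b$. Then $\dim J_x\le C$, and $\operatorname{dist}(y,J_x)\lesssim\|y-x\|^\beta$ for all $y\in\mathcal M$.
* **(G3)** For $0<t\le R$, the set $\mathcal M\cap B(x,R)$ lies within $Ct^\beta$ of a subspace of dimension at most $C(R/t)^d$.

For (G3), add up the spaces $J_y$ over a maximal $t$-separated subset, whose size is bounded by (G1).

We also use Jackson's theorem. On a cube or torus of constant dimension, a function with bounded $C^\alpha$ norm is uniformly within $O(k^{-\alpha})$ of an algebraic or trigonometric polynomial, respectively, of degree $k$.

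### 3.1 Deconvolution of polynomials

Let $X\sim p_0$ and $\xi,\xi'\sim\mathcal N(0,I_D)$ be independent. Put $Y=X+\sigma\xi$ and $\zeta=\sigma(\xi+i\xi')$. For a polynomial $P$ on $\mathbb R^D$, define

$$P^\sigma(y)=\mathbb E\,P(y+i\sigma\xi').$$

This is linear in $P$, and it is real if $P$ is real.

**Lemma 3.1.**

1. *$\mathbb EP^\sigma(Y)=\mathbb EP(X)$, and $\|P^\sigma(Y)\|_{L^q}\le\|P(X+\zeta)\|_{L^q}$ for $q\ge1$.*
2. *Let $P$ be a polynomial of degree at most $k$ on $\mathcal E$, with coefficients in a complex Banach space. For all $z\in\mathcal E+i\mathcal E$,*
$$\|P(z)\|\le(1+\|z\|)^{Ck}\sup_{v\in\mathcal E,\ \|v\|\le\ell}\|P(v)\|.$$
3. *For each constant $C_1\ge1$ and all $t\le1$, we have $\mathbb E(1+\|\Pi\zeta\|)^{C_1/t}\le C\omega(t)^{-C}$.*

*Proof.* The law of $\zeta$ is invariant under multiplication by $e^{i\theta}$. Hence every homogeneous polynomial in $\zeta$ of positive degree has mean zero, and $\mathbb EP(x+\zeta)=P(x)$. Together with Jensen's inequality, this proves the first claim.

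For a scalar polynomial in one variable, Bernstein's growth inequality states that

$$|P(z)|\le\max_\pm\big|z\pm\sqrt{z^2-1}\big|^k\max_{[-1,1]}|P|\le(1+2|z|)^k\max_{[-1,1]}|P|.$$

Apply it to each variable, on a cube inscribed in $B(0,\ell)\subset\mathcal E$, and use $1+Cx\le(1+x)^C$. This proves the second claim for scalars. The general case follows by applying linear functionals.

For the third claim, first let $\sigma^2\le t$. The expectation is at most $\mathbb Ee^{C_1\|\Pi\zeta\|/t}\le Ce^{C\sigma^2/t^2}$, while $\log(1/\omega(t))\ge\sigma^2/(2t^2)$. Now let $\sigma^2>t$. Gaussian moment bounds give at most $(1+C\sigma/\sqrt t)^{C_1/t}\le(1+\sigma^2/t)^{C/t}$. ∎

Our estimates will first contain a factor $\omega(t)^{-C}$. We can always replace it by $\omega(t)^{-1/2}$. Indeed, running the estimator at resolution $\lambda t$, with a large constant $\lambda$, changes powers of $t$ by constants, and $\omega(\lambda t)^{-C}\le\omega(t)^{-C/\lambda}$ by (4). Propositions 2.4 and 2.6 are trivial unless the resolution is below a small constant, so this step is harmless.

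### 3.2 Charts and the pilot

*Proof of Proposition 2.2.* In this proof the constants do not depend on $\ell$ or on the size of $Z$. Choose a $d$-dimensional subspace $T\subset\mathcal E$ that minimizes

$$\max_{z\in Z\cap B(w,\ell)}\operatorname{dist}(z-w,T).$$

Let the rows of $A_w$ be an orthonormal basis of $T$.

Take $x\in\mathcal M$ with $\|x-w\|\le\ell^2$. By Assumption 2.1, each vector $z-w$ above is within $C\ell^2$ of $T_x\mathcal M$. Conversely, each $v\in T_x\mathcal M$ of length $\ell/2$ is within $C\ell^2$ of one of these vectors. Thus $\Pi T_x\mathcal M$ has dimension $d$, and using it as a competitor shows that the minimum is at most $C\ell^2$. It follows that every unit vector of $T_x\mathcal M$ is within $C\ell$ of $T$.

Consider $u_w\circ\Phi_x$ on $B(0,20\ell)\subset T_x\mathcal M$. Its value at $0$ is $O(\ell^2)$, and its derivative is within $C\ell$ of a fixed isometry. For small $\ell$ it is therefore injective, its image contains $B(0,10\ell)$, and its inverse is bounded in $C^\beta$. Let $\varphi_w$ be the composition of $\Phi_x$ with this inverse. Then $\|\varphi_w(u)-w\|\le\|u\|+C\ell^2$, and the first property holds.

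Let $y\in\mathcal M$ satisfy $\|\Pi y-w\|\le9\ell$. Since $\|y-\Pi y\|\le\ell^2$, we have $\|y-x\|\le10\ell$. Also $\|u_w(y)\|\le9\ell$. This gives the second property. The third holds because the Jacobian of $\varphi_w$ is bounded below and is bounded in $C^{\beta-1}$, and $s\le\beta-1$. ∎

From now on $\ell$ is fixed.

**Lemma 3.2.** *Let $S,S_1,\dots,S_N$ be i.i.d. in the unit ball of a Euclidean space of dimension at most $D$, and put $\mathcal L(P)=\mathbb E\|S-PS\|^2$. Suppose the $S_i$ are observed with independent $\mathcal N(0,\sigma^2I)$ noise. Let $\hat P$ project onto the top $K$ eigenvectors of the uncentered second moment matrix of the observations, or onto the whole space if its dimension is less than $K$. Then*

$$\mathcal L(\hat P)\le3\min_{\operatorname{rank}P\le K}\mathcal L(P)+e_N,$$

*where the minimum is over orthogonal projections, $e_N\ge0$, and*

$$\mathbb Ee_N\lesssim K\sigma^2\Big(\sqrt{D/N}+D/N\Big)+\sqrt{K/N}.$$

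*Proof.* We may assume that $\hat P$ and a minimizer $P$ both have rank $K$. Write the observations as the columns of $\mathbf S+\sigma\Xi$. Put $x=\|(I-\hat P)\mathbf S\|_F$ and $y=\|(I-P)\mathbf S\|_F$. Optimality of $\hat P$, together with $\operatorname{tr}(\hat P-P)=0$, gives

$$x^2-y^2\le2\sigma\big\langle(\hat P-P)\mathbf S,\Xi\big\rangle+\sigma^2\operatorname{tr}\big((\hat P-P)(\Xi\Xi^\top-NI)\big).$$

Let $R$ be the projection onto the row space of $\mathbf S$. It has rank at most $D$ and is independent of $\Xi$. The matrix $(\hat P-P)\mathbf S$ has rank at most $2K$ and Frobenius norm at most $x+y$. So the first term on the right is at most

$$2\sigma\sqrt{2K}\,\|\Xi R\|_{\rm op}(x+y)\le\tfrac12(x^2+y^2)+8K\sigma^2\|\Xi R\|^2_{\rm op}.$$

Therefore

$$x^2\le3y^2+16K\sigma^2\|\Xi R\|_{\rm op}^2+4K\sigma^2\|\Xi\Xi^\top-NI\|_{\rm op}.$$

The standard Gaussian matrix bounds are $\mathbb E\|\Xi R\|^2_{\rm op}\lesssim D$ and $\mathbb E\|\Xi\Xi^\top-NI\|_{\rm op}\lesssim\sqrt{DN}+D$.

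Finally, let $G=\mathbf S\mathbf S^\top/N-\mathbb ESS^\top$. For every projection of rank $K$, the empirical and population losses differ by at most $|\operatorname{tr}G|+\sqrt K\|G\|_F$. This quantity has mean at most $2\sqrt{K/N}$. ∎

*Proof of Proposition 2.3.* From clean samples, take a maximal $\ell^2/2$-separated subset. By (G1) it has constant size, and it is a pilot except with probability $Ce^{-cm}$.

For noisy samples, put $\rho=\ell^2/4$. Apply Lemma 3.2 to half of the data, with $S\sim p_0$. By (G1), there is $c_1$ such that $\mathcal L(P)\le c_1$ implies $\sup_{x\in\mathcal M}\|x-Px\|\le\rho$. By (G3), a constant rank $K$ makes the minimal loss at most $c_1/4$. By Markov's inequality, $\mathcal L(\hat P)\le c_1$ except with probability $C\,\mathbb Ee_N$.

Take a $\rho$-net of constant size of the unit ball in the range of $\hat P$. For each net point $w$, take a Lipschitz bump $0\le g_w\le1$ that equals one on $B(w,2\rho)$ and vanishes outside $B(w,3\rho)$. The mean $\mathbb Eg_w(\hat PX)$ is at least a constant $c_2$ if $\operatorname{dist}(w,\hat P\mathcal M)\le\rho$. It is zero if this distance exceeds $3\rho$.

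Approximate $g_w$ within $c_2/8$ on the unit ball by a polynomial of constant degree with bounded coefficients. Estimate the mean of this polynomial from the other half of the data, using Lemma 3.1(1). The variance is at most $C(1+\sigma^2)^C/n$. Let $Z$ consist of the net points whose estimate is at least $c_2/2$. If all the estimates are within $c_2/8$ of their means, then $d_H(Z,\mathcal M)\le4\rho$. Chebyshev's inequality completes the proof. ∎

### 3.3 Estimation of the density

*Proof of Proposition 2.4.* View $f_w$ as a function on the torus $[-\pi,\pi]^d$. Its Fourier coefficients are

$$c_{w,j}=\mathbb E\big[\chi_w(X)e^{-i\langle j,u_w(X)\rangle}\big],\qquad j\in\mathbb Z^d.$$

Let $\|j\|\le1/h$. Approximate $\chi_w$ by Jackson's theorem and the exponential by its Taylor series. This gives a polynomial $P_{w,j}$ on $\mathcal E$, of degree at most $C/h$, within $Ch^{s+d}$ of $\chi_we^{-i\langle j,u_w\rangle}$ on $B(0,2)$. In particular $|P_{w,j}|\le C$ on that ball.

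Set $\hat c_{w,j}=n^{-1}\sum_iP^\sigma_{w,j}(Y_i)$. Lemma 3.1, with its second part applied to $z\mapsto P_{w,j}(X+z)$, gives

$$\mathbb E|\hat c_{w,j}-c_{w,j}|^2\lesssim h^{2s+2d}+\omega(h)^{-2C}/n.$$

For $\|j\|>1/h$, set $\hat c_{w,j}=0$. Let $\tilde f_w$ have the Fourier coefficients $\hat c_{w,j}$.

Jackson's theorem gives $\sum_{\|j\|>1/h}|c_{w,j}|^2\lesssim h^{2s}$. Since $d\ge3$, we also have $\sum_{\|j\|\le1/h}(1+\|j\|^2)^{-1}\lesssim h^{2-d}$. Hence, in the Sobolev norm with Fourier weights $(1+\|j\|^2)^{-1}$,

$$\mathbb E\sum_w\|\tilde f_w-f_w\|_{H^{-1}}^2\lesssim h^{2s+2}+h^{2-d}\omega(h)^{-2C}/n.$$

The families that satisfy the constraints of the proposition form a closed convex set containing $(f_w)$. Let $(\hat f_w)$ be the $H^{-1}$ projection of $(\tilde f_w)$ onto this set. It obeys the same bound.

Let $\psi$ be 1-Lipschitz with $\psi(0)=0$. Then $\psi\circ\varphi_w$ extends from $B(0,2\ell)$ to a function on the torus with bounded $H^1$ norm. By Kantorovich duality, the $W_1$ error is at most $C\sum_w\|\hat f_w-f_w\|_{H^{-1}}$. Rescaling $h$ as in Section 3.1 proves the claim. Clean samples are the case $\sigma=0$, $\omega=1$. ∎

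### 3.4 Estimation of the charts

Fix $w$ and a point $u_0$ with $\|u_0\|\le2\ell$.

*Proof of Proposition 2.5.* Fix finitely many small balls $B_a$ in the unit ball of $\mathbb R^d$ with the following property: any choice of one point from each ball is unisolvent for polynomials of degree less than $b$, with uniformly bounded Lagrange polynomials. Small balls around one unisolvent set will do.

Keep the samples with $\|\Pi X_i-w\|\le9\ell$. They satisfy $X_i=\varphi_w(u_w(X_i))$, and they include every sample in $\varphi_w(B(0,3\ell))$. Call a scale $\rho=2^{-j}\ell$, $j\ge0$, *good* if each set $u_0+\rho B_a$ contains $u_w(X_i)$ for some kept sample. A scale fails to be good with probability at most $Ce^{-cm\rho^d}$.

At the smallest good scale $\rho\ge m^{-1/d}$, interpolate one sample from each set. Evaluate the interpolant at $u_0$ and project onto the unit ball. By Taylor's theorem the error is $O(\rho^\beta)$. If there is no such scale, return $0$. The expected error is at most

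$$Cm^{-\beta/d}+C\sum_{\rho\ge m^{-1/d}}\rho^\beta e^{-cm\rho^d}+Ce^{-cm}\lesssim m^{-\beta/d}.\qquad∎$$

*Proof of Proposition 2.6.* We may assume that $r$ is below a small constant.

**Step 1: A polynomial weight.** Put $t(y)=(u_w(y)-u_0)/r\in\mathbb R^d$ and $M=2b+2d$. Let $k$ be the smallest odd integer with $k\ge1/r$. Let $T_k$ be the Chebyshev polynomial of degree $k$, and put $F(x)=T_k(x)/(kx)$.

This is a polynomial. From $|T_k(\sin\theta)|=|\sin k\theta|$ we get $|F(x)|\le\min\{1,1/(k|x|)\}$ on $[-1,1]$, and $|F(x)|\ge2/\pi$ for $|x|\le1/k$.

Let $0\le\eta\le1$ be a smooth bump on $\mathcal E$ that equals one on $B(w,6\ell)$ and vanishes outside $B(w,7\ell)$. Let $\tilde\eta$ be a polynomial of degree at most $C/r$ with $|\tilde\eta-\eta|\le r^M$ on $B(0,2)$. Define

$$H(y)=r^{-d}\,\tilde\eta(y)\prod_{a=1}^dF\big(rt_a(y)/8\big)^{2M}.$$

This is a polynomial in $\Pi y$ of degree at most $C/r$. For real $y$ with $\|\Pi y\|\le2$, the product lies between $0$ and $C(1+\|t\|)^{-2M}$. It is at least $c$ when $\|t\|\le1$.

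Let $\mathcal A=\{X\in\mathcal M_w\}$. For $|\alpha|\le2b$, $q\in[1,p]$ and $z\in\mathcal E+i\mathcal E$, we claim that

$$\begin{aligned}
\|1_{\mathcal A}\,(Ht^\alpha)(X+z)\|_{L^q}&\lesssim r^{-d+d/q}(1+\|z\|)^{C/r},\\
\|1_{\mathcal A^c}(Ht^\alpha)(X+z)\|_{L^q}&\lesssim r^\beta(1+\|z\|)^{C/r}.
\end{aligned}\tag{5}$$

First let $z$ be real with $\|z\|\le\ell$. The first bound holds because $u_w(X)$ has a bounded density on $\mathcal A$. On $\mathcal A^c$ we have $\eta(X+z)=0$, so $|Ht^\alpha|\lesssim r^{M-d}\le r^\beta$. Lemma 3.1(2), with the Banach space $L^q(p_0)$, extends both bounds to all $z$.

**Step 2: The estimator.** Let $\Psi=(t^\alpha)_{|\alpha|<b}$, with the constant monomial first. Define

$$\hat\Gamma=\frac1n\sum_i\big[H\Psi\Psi^\top\big]^\sigma(Y_i),\qquad \hat S=\frac1n\sum_i\big[H\Psi\,(P_Vy)^\top\big]^\sigma(Y_i).$$

Let $\hat\varphi_w(u_0)$ be the first row of $\hat\Gamma^{-1}\hat S$, projected onto the unit ball. Set it to $0$ if $\hat\Gamma$ is singular.

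The mean of $\hat\Gamma$ is $\Gamma=\mathbb E(H\Psi\Psi^\top)(X)$. Replacing $\tilde\eta$ by $\eta$ changes it by $O(r^{M-d})$ and makes the integrand positive semidefinite. Restricting the integral to $\varphi_w(B(u_0,r))$ then shows that $\Gamma\succeq c_3I$.

Rosenthal's inequality bounds the $p$th moment of an average of $n$ centered i.i.d. copies of a variable $G$ by $C_p(n^{-p/2}\|G\|_{L^2}^p+n^{1-p}\|G\|_{L^p}^p)$. With (5), Lemma 3.1 and $nr^d\ge1$, it yields

$$\mathbb P\big(\|\hat\Gamma-\Gamma\|_{\rm op}>c_3/2\big)\lesssim\Big(\frac{\omega(r)^{-C}}{\sqrt{nr^d}}\Big)^p. \tag{6}$$

**Step 3: The residual.** Let $g$ be the Taylor polynomial of $P_V\varphi_w$ at $u_0$ of degree $b-1$. Write $g(u_w(y))=\theta^\top\Psi(y)$. The first row of $\theta$ is $P_V\varphi_w(u_0)$. By linearity,

$$\hat S-\hat\Gamma\theta=\frac1n\sum_iR^\sigma(Y_i),\qquad R(y)=H(y)\Psi(y)\big(P_Vy-g(u_w(y))\big)^\top.$$

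Put $z=\Pi\zeta$ and $z^\perp=(P_V-\Pi)\zeta$. Then $X,z,z^\perp$ are independent, and $\mathbb E\|z^\perp\|^2\le2\sigma^2\dim V$. Since $g$ has bounded coefficients,

$$\|P_V(X+\zeta)-g(u_w(X+z))\|\le\|P_VX-g(u_w(X))\|+\|z^\perp\|+C\|z\|(1+\|z\|)^b.$$

On $\mathcal A^c$, the first term on the right is at most $C$. On $\mathcal A$, Taylor's theorem bounds it by

$$C\|u_w(X)-u_0\|^\beta\lesssim r^\beta\Big(1+\sum_a|t_a(X+z)|^b\Big)+\|z\|^\beta.$$

Taking $\zeta=0$ and $q=1$ in (5) gives $\|\mathbb ER(X)\|_F\lesssim r^\beta$.

Next take $q=2$ in (5), and average over $\zeta$. By Cauchy–Schwarz and Lemma 3.1(3), $\mathbb E\|z\|^2(1+\|z\|)^{C/r}\lesssim\sigma^2\omega(r)^{-C'}$. We obtain

$$\|R(X+\zeta)\|_{L^2}\lesssim\omega(r)^{-C}r^{-d/2}\big(r^\beta+\sigma\sqrt{\dim V}\big).$$

Lemma 3.1(1) now gives

$$\mathbb E\|\hat S-\hat\Gamma\theta\|_F\lesssim r^\beta+\frac{\omega(r)^{-C}}{\sqrt{nr^d}}\big(r^\beta+\sigma\sqrt{\dim V}\big).$$

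Outside the event in (6), the estimation error is at most $C\|\hat S-\hat\Gamma\theta\|_F$. On that event it is at most $2$. Rescale $r$ as in Section 3.1 and use $\Delta\le1$. ∎

### 3.5 Local PCA

*Proof of Proposition 2.7.*

**Step 1: Cells at the scale of the noise.** For $Q\subset\mathcal E$, put $\kappa_Q(x)=\mathbb P(\Pi(x+\sigma\xi)\in Q)$. We construct $O(\bar\sigma^{-d})$ cells $Q$, which depend only on the pilot. They come with points $x_Q\in\mathcal M$ and sets $\mathcal M_Q$ covering $\mathcal M$, such that

$$\kappa_Q\ge c\ \text{ on }\mathcal M_Q,\qquad \kappa_Q(x)\le C\exp\big(-c\|x-x_Q\|^2/\bar\sigma^2\big)\ \text{ on }\mathcal M. \tag{7}$$

If $\sigma>\ell$, use the single cell $Q=\mathcal E$, with $\mathcal M_Q=\mathcal M$ and any $x_Q$. Otherwise, for each $w$ and each point $u$ of a $\sigma$-net of $B(0,2\ell)$, set

$$Q=\{y\in\mathcal E:\|y-w\|\le5\ell,\ \|u_w(y)-u\|\le2\sigma\},$$

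with $x_Q=\varphi_w(u)$ and $\mathcal M_Q=\varphi_w(B(u,\sigma))$.

If $x\in\mathcal M_Q$ and $\|\Pi\xi\|\le1$, then $\Pi(x+\sigma\xi)\in Q$. This is the lower bound in (7). For the upper bound, suppose $\Pi(x+\sigma\xi)\in Q$. If $x\in\mathcal M_w$, then $\|\Pi\xi\|\ge c\|x-x_Q\|/\sigma-2$, because $\varphi_w$ is Lipschitz. If $x\notin\mathcal M_w$, then $\|\Pi\xi\|\ge4\ell/\sigma$. The Gaussian tail bound gives (7) in both cases.

By (7) and (G1), $\pi_Q:=\int\kappa_Q\,dp_0\asymp\bar\sigma^d$.

**Step 2: Each cell is nearly of low rank.** Let $V_Q$ be the sum of $J_{x_Q}$ and the subspaces that (G3) provides at $x_Q$ for

$$(R,t)=(2^j\bar\sigma,\,4^jr),\qquad 0\le j\le\log_2(\bar\sigma/r).$$

The dimension bounds form a geometric series, so $\dim V_Q\le K:=\lceil C(\bar\sigma/r)^d\rceil$. For all $x\in\mathcal M$,

$$\operatorname{dist}(x,V_Q)\lesssim r^\beta\big(1+\|x-x_Q\|/\bar\sigma\big)^{2\beta}.$$

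Indeed, if $x$ lies in one of the balls, use the smallest such ball. Otherwise $\|x-x_Q\|>\bar\sigma^2/(2r)$, and the bound follows from (G2).

Together with (7) and (G1), this shows that $\operatorname{dist}(\cdot,V_Q)^2$ has mean $O(r^{2\beta})$ under the probability measure $\kappa_Qp_0/\pi_Q$.

**Step 3: PCA in each cell.** Select the samples with $\Pi Y_i\in Q$. The selection does not involve $(I-\Pi)\xi_i$. Given the selected indices, the vectors $(I-\Pi)Y_i$ are therefore as in Lemma 3.2, with $S=(I-\Pi)X$ and $X\sim\kappa_Qp_0/\pi_Q$.

Their number is at least $n\pi_Q/2$, except with probability $C/(n\bar\sigma^d)$. The loss is always at most one. Let $\hat P_Q$ be the projection from Lemma 3.2 with rank $K$, and let $\mathcal L_Q$ be its loss. Then

$$\mathbb E\mathcal L_Q\lesssim r^{2\beta}+\Lambda+\frac{\sigma^2D}{nr^d}+(nr^d)^{-1/2}.$$

Since $r\le\bar\sigma$, the third term is at most $\Lambda^2/r^2$.

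Let $V$ be the sum of $\mathcal E$ and the ranges of all the $\hat P_Q$. Its dimension is $O(r^{-d})$. By (7),

$$\int\operatorname{dist}(x,V)^2\,p_0(dx)\lesssim\sum_Q\pi_Q\mathcal L_Q,$$

and $\sum_Q\pi_Q\lesssim1$. ∎

### 3.6 Lower bounds

Fix a smooth closed hypersurface $\mathcal M_0\subset B(0,1/2)\subset\mathbb R^{d+1}$. Choose it symmetric about the origin and containing a flat piece $[-3a,3a]^d\times\{1/4\}$, where $a$ is a constant. Let $U$ be uniform on $\mathcal M_0$, with law $p_U$. Let $\tilde U=U+\sigma\xi$ in $\mathbb R^{d+1}$, and let $\tilde p$ be its density. We write $\phi_\sigma$ for the centered Gaussian density with covariance $\sigma^2I$, in any dimension.

Given an integer $k\ge1$, divide $[-a,a]^d$ into $N=(2k)^d$ equal cubes. In each cube place a rescaled copy $\psi_j$ of a fixed smooth bump with values in $[0,1]$. Put $f_\theta=\sum_j\theta_j\psi_j$ on the flat piece, and $f_\theta=0$ elsewhere on $\mathcal M_0$. Define

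$$\Theta=\{\theta\in\mathbb R^N:\ \mathbb E[f_\theta(U)P(U)]=0\text{ for all polynomials }P\text{ of degree}<k\}.$$

This subspace has codimension at most $k^d\le N/8$.

Let $\mu_0$ be the standard Gaussian measure on $\Theta$, and let $\mu$ be $\mu_0$ conditioned on $\|\theta\|_\infty\le1$. We use two classical facts.

* For a centered Gaussian vector, $\mathbb P(\max_j|\theta_j|\le1)\ge\prod_j\mathbb P(|\theta_j|\le1)$ [14, 23].
* A standard Gaussian conditioned on a convex set has covariance at most the identity [4].

Since $\mu$ is symmetric, they give

$$\mathrm{KL}(\mu\|\mu_0)\le N\log2,\qquad \Sigma:=\mathbb E_\mu\theta\theta^\top\preceq I. \tag{8}$$

**Lemma 3.3.** *If $\theta\in\Theta$ and $\|\theta\|_\infty\le1$, then*

$$\mathbb E\big(\mathbb E[f_\theta(U)\mid\tilde U]\big)^2\le C(1+\sigma^2k)^{-ck}.$$

*Proof.* Write $f=f_\theta$. The left side equals $\int\big(\mathbb Ef(U)\phi_\sigma(v-U)\big)^2/\tilde p(v)\,dv$.

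Suppose first that $\sigma^2k\ge100$. Since $\mathbb EU=0$, Jensen's inequality gives $\tilde p\ge e^{-1/(2\sigma^2)}\phi_\sigma$. Let $U'$ be an independent copy of $U$. The integral is at most

$$e^{1/(2\sigma^2)}\,\mathbb E\big[f(U)f(U')e^{\langle U,U'\rangle/\sigma^2}\big]\le e^{k/200}\sum_{j\ge k}\frac{\sigma^{-2j}}{j!}\le2e^{k/200}\Big(\frac e{\sigma^2k}\Big)^k.$$

Here the terms with $j<k$ vanish because $\theta\in\Theta$. The right side is at most $2(1+\sigma^2k)^{-k/2}$.

Suppose now that $\sigma^2k<100$. Write $v=(v',v'')\in\mathbb R^d\times\mathbb R$. For $v'\in[-2a,2a]^d$, the flat piece alone gives $\tilde p(v)\ge c\,\phi_\sigma(v''-1/4)$. This region therefore contributes at most $C\|f*\phi_\sigma\|^2_{L^2(\mathbb R^d)}$.

By the vanishing moments, the Fourier transform of $f$ at frequency $y$ is at most $C\|y\|^k/k!$ in modulus. This is at most $Ce^{-k}$ for $\|y\|\le k/e^2$. Plancherel's identity gives

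$$\|f*\phi_\sigma\|_{L^2}^2\lesssim k^de^{-2k}+e^{-c\sigma^2k^2}.$$

By Jensen's inequality, the remaining region contributes at most $\mathbb P(\sigma\|\xi\|\ge a)\le Ce^{-c/\sigma^2}$. Since $\sigma^2k^2\le\min\{100k,\,10^4/\sigma^2\}$, all these terms are at most $Ce^{-c\sigma^2k^2}\le C(1+\sigma^2k)^{-ck}$. ∎

Given a resolution $t\le1$, we take $k=\lceil C/t\rceil$ with $C\ge1$ large enough that the bound in Lemma 3.3 is $O(\omega(t))$. Then $N\asymp t^{-d}$.

Clean samples will reveal some parameters exactly. We therefore use a form of Fano's argument [17] with a flexible reference law.

**Lemma 3.4.** *Let $\theta\in\mathbb R^{N\times D'}$ have independent columns with law $\mu$. Suppose that, on the support of this prior, the distributions $p_\theta$ satisfy Assumption 2.1, depend continuously on $\theta$, and obey*

$$W_1(p_\theta,p_{\theta'})\gtrsim\varepsilon\,\|\theta-\theta'\|_F^2/(ND').$$

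*Let $\mathbb P$ be the joint law of $\theta$ and the data (1). Suppose there is a joint law $\mathbb Q$ with $\mathrm{KL}(\mathbb P\|\mathbb Q)\lesssim ND'$ under which, given the data, $\theta$ is standard Gaussian on an affine subspace of dimension at least $ND'/2$. Then $\mathcal R(m,n)\gtrsim\varepsilon$.*

*Proof.* Given an estimator $\hat p$, let $\hat\theta$ minimize $W_1(\hat p,p_{\hat\theta})$ over the support of the prior. Then $2W_1(\hat p,p_\theta)\ge W_1(p_{\hat\theta},p_\theta)$.

Let $\mathcal B=\{\|\hat\theta-\theta\|_F^2\le\delta ND'\}$, with $\delta$ small. Bounding the Gaussian density by its maximum gives $\mathbb Q(\mathcal B)\le(2e\delta)^{ND'/4}$. The data processing inequality gives

$$\mathbb P(\mathcal B)\log\frac1{\mathbb Q(\mathcal B)}\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log2.$$

Hence $\mathbb P(\mathcal B)\le1/2$ for a small constant $\delta$. Outside $\mathcal B$ the loss is at least $c\delta\varepsilon$. ∎

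*Proof of Proposition 2.8.*

**Step 1: The density.** Use the resolution $h=h_*$, with $D'=1$ and

$$p_\theta=(1+ck^{-s}f_\theta)\,p_U.$$

This is a probability measure because $\mathbb Ef_\theta(U)=0$, and it satisfies Assumption 2.1. The function $f_\theta-f_{\theta'}$ is $Ck$-Lipschitz on $\mathcal M_0$. Testing against it gives

$$W_1(p_\theta,p_{\theta'})\gtrsim k^{-s-1}\|\theta-\theta'\|^2/N.$$

Under $\mathbb Q$, let $\theta\sim\mu_0$, and generate the data from $p_U$ independently of $\theta$. Bound the divergence of each sample by its $\chi^2$ divergence. A clean sample contributes $O(h^{2s})$. By Lemma 3.3, a noisy sample contributes $O(h^{2s}\omega(h))$. Thus

$$\mathrm{KL}(\mathbb P\|\mathbb Q)\lesssim N+h^{-d}I_{\rm den}(h)\lesssim N.$$

Lemma 3.4 gives $\mathcal R(m,n)\gtrsim h_*^{s+1}$.

**Step 2: Bent manifolds.** Now use the resolution $r=r_*$, with $D'=D-d-1\asymp D$. Let $\theta^1,\dots,\theta^{D'}$ be the columns of $\theta$, and set

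$$g_\theta=\frac{ck^{-\beta}}{\sqrt{D'}}\big(f_{\theta^1},\dots,f_{\theta^{D'}}\big),\qquad p_\theta=\text{law of }(U,g_\theta(U)).$$

On each cube, $g_\theta$ is $\psi_j$ times a fixed vector of length at most $ck^{-\beta}$. So $\|g_\theta\|\le r^\beta$, and $\|g_\theta\|_{C^\beta}$ is small, uniformly in $D$. The density of $p_\theta$ is a constant divided by a Jacobian that is bounded in $C^{\beta-1}$. Hence Assumption 2.1 holds.

The function $(u,y)\mapsto\|y-g_{\theta'}(u)\|$ is $C$-Lipschitz on $\mathcal M_0\times\mathbb R^{D'}$. Therefore

$$W_1(p_\theta,p_{\theta'})\gtrsim\mathbb E\|g_\theta(U)-g_{\theta'}(U)\|\gtrsim r^{-\beta}\,\mathbb E\|g_\theta(U)-g_{\theta'}(U)\|^2\asymp r^\beta\frac{\|\theta-\theta'\|_F^2}{ND'}.$$

Under $\mathbb Q$, let the columns be independent with law $\mu_0$. Generate the clean samples from $p_\theta$ by the same formula. Generate the noisy samples with $\theta$ replaced by zero.

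Each clean sample reveals at most one row of $\theta$. Since $I_{\rm geo}(r)\le1$, we have $m\le r^{-d}\le N/8$. Thus $\mathbb Q$ has the conditional property required in Lemma 3.4.

Let $\mathcal K$ be the divergence of one noisy sample under $\theta$ from one under zero, averaged over the prior. By (8) and the chain rule,

$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le ND'\log2+n\mathcal K.$$

Also $n\nu(r)\le Dr^{-d}\lesssim ND'$. So Lemma 3.4 gives $\mathcal R(m,n)\gtrsim r^\beta$ whenever

$$\mathcal K\lesssim\nu(r). \tag{9}$$

**Step 3: The information in a noisy sample.** If $\sigma\le r$, convexity gives $\mathcal K\le r^{2\beta}/(2\sigma^2)$, and (9) holds.

Assume $\sigma>r$. Let $U$ and $U'$ be independent draws from the conditional law of $U$ given $\tilde U$. Integrating out the last $D'$ coordinates shows that the $\chi^2$ divergence of a noisy sample is

$$\mathbb E\exp\big(\langle g_\theta(U),g_\theta(U')\rangle/\sigma^2\big)-1.$$

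The exponent is at most one in absolute value. Using $e^x\le1+x+x^2$ and averaging over $\theta$, we get

$$\mathcal K\le\sigma^{-2}\,\mathbb E\big\|\mathbb E[g_\theta(U)\mid\tilde U,\theta]\big\|^2+\sigma^{-4}\,\mathbb E\langle g_\theta(U),g_\theta(U')\rangle^2.$$

By Lemma 3.3, the first term is $O(r^{2\beta}\omega(r)/\sigma^2)$.

For the second term, put $\Sigma(u,u')=\sum_{i,j}\Sigma_{ij}\psi_i(u)\psi_j(u')$. Independence of the columns gives

$$\mathbb E_\theta\langle g_\theta(u),g_\theta(u')\rangle^2\le r^{4\beta}\big(\Sigma(u,u')^2+1/D'\big).$$

The bumps have disjoint supports, so (8) gives

$$\iint\Sigma(u,u')^2\,du\,du'\lesssim k^{-2d}\|\Sigma\|_F^2\lesssim r^d.$$

Let $u$ lie in the cube $[-a,a]^d\times\{1/4\}$. Integrating over vectors $t$ parallel to the flat piece, and pairing $t$ with $-t$, gives

$$\tilde p(v)\gtrsim\int_{\|t\|\le a\bar\sigma}\phi_\sigma(v-u-t)\,dt\gtrsim\bar\sigma^d\phi_\sigma(v-u).$$

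On this cube, the conditional density of $U'$ given $\tilde U$ is therefore at most $C\bar\sigma^{-d}$. The same bound follows for the joint density of $(U,U')$. Hence $\mathbb E\,\Sigma(U,U')^2\lesssim(r/\bar\sigma)^d$, and

$$\mathcal K\lesssim\nu(r)+\frac{r^{4\beta}}{\sigma^4D}.$$

**Step 4: The remaining case.** The last term is $O(\nu(r))$ if $D\ge r^{-d}$, or if $\omega(r)\ge r^{2\beta}/\sigma^2$. In either case (9) holds.

Otherwise $D<r^{-d}$ and $\omega(r)<r^{2\beta}/\sigma^2\le r^2$. From $I_{\rm geo}(r)\le1$ we have $n\omega(r)\le D\sigma^2r^{-2\beta-d}$. Hence $n\omega(r)^2\le r^{-2d}$, and so $n\omega(r)^{d+2}\le1$.

Put $h=r/(d+2)$. By (4), $n\omega(h)\le1$, so $I_{\rm den}(h)\le h^d(m+1)\le1$. Thus $h_*\ge r/(d+2)$. Step 1 now gives $\mathcal R(m,n)\gtrsim r^{s+1}\ge r^\beta$. ∎

### 3.7 Proof of the main results

*Proof of Theorem 2.9.* The lower bound is Proposition 2.8.

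For the upper bound, put $\varepsilon=h_*^{s+1}+r_*^\beta$. Our estimator is always supported in the unit ball, and it returns $\delta_0$ if some step is undefined. Its loss is thus at most $2$, and we may assume that $\varepsilon$ is below a small constant. Set

$$\lambda=2\beta+d,\qquad h=\varepsilon^{1/(s+1)},\qquad r=\lambda\varepsilon^{1/\beta}.$$

Then $r\ge\lambda h$, $I_{\rm den}(h)\ge1$ and $I_{\rm geo}(r)\ge1$.

Split each sample that is used into a constant number of nearly equal parts, one for each step. Output $\hat p=\sum_w(\hat\varphi_w)_\#\hat f_w$. When the pilot is correct, the bound $\hat f_w\le C$ gives

$$W_1(\hat p,p_0)\le W_1\Big(\sum_w(\varphi_w)_\#\hat f_w,p_0\Big)+C\sum_w\int_{\|u\|\le2\ell}\|\hat\varphi_w-\varphi_w\|\,du. \tag{10}$$

We show that both terms have mean $O(\varepsilon)$, and that the pilot fails with probability $O(\varepsilon)$.

If $mh^{2s+d}\ge1/2$, then $m^{-\beta/d}\lesssim\varepsilon$. Propositions 2.3, 2.4 and 2.5, applied to the clean samples, finish the proof. So assume

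$$n\,\omega(h)\,h^{2s+d}\ge1/2. \tag{11}$$

Proposition 2.4, applied to the noisy samples, bounds the first term of (10). Moreover, $\Delta^2\lesssim h^{2s}$ in Proposition 2.6, so $\Delta\le1$ and $\Delta^p\lesssim\varepsilon$. Since $\omega(h)\le(1+\sigma^2)^{-1/h}$, the last two terms in Proposition 2.3 are also $O(\varepsilon)$. There are three cases.

*Case 1: $mr^d\ge1/3$.* Use the clean samples for the pilot and for Proposition 2.5. Both errors are $O(m^{-\beta/d})=O(\varepsilon)$.

*Case 2: $nr^{2\beta+d}\omega(r)\ge\sigma^2D/9$.* By (4), both $\sigma^2D/n$ and $\sigma^4D/n$ are $O(r^{2\beta})$. So the noisy pilot fails with probability $O(\varepsilon)$. Use Proposition 2.6 with $V=\mathbb R^D$. Its error is $O(\varepsilon)$, because $\sigma^2D\Delta^2\lesssim r^{2\beta}$.

*Case 3: neither condition holds.* The second term of $\nu$ then contributes at least $5/9$ to $I_{\rm geo}(r)$, and the first contributes less than $1/9$. By the remark after (4), this forces $\sigma>r$. The size of the second contribution, and its comparison with the first, give

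$$\Lambda\lesssim r^{2\beta},\qquad \omega(r)\le r^{2\beta}/\sigma^2\le r^2.$$

The first inequality implies $\sigma^4D/n\lesssim r^{4\beta}$ and $\sigma^2D/n\lesssim r^{4\beta-2}$. So the noisy pilot again fails with probability $O(\varepsilon)$.

By (11) and (4),

$$1/n\le2\omega(h)\le2\omega(r)^\lambda\le2r^{2\lambda}.$$

Hence $(nr^d)^{-1/2}\lesssim r^{2\beta}$. Proposition 2.7 gives a subspace $V$ with $\dim V\lesssim r^{-d}$ and mean squared distance $O(r^{2\beta})$. Since $q_w\ge c$, replacing $\varphi_w$ by $P_V\varphi_w$ in the second term of (10) costs $O(r^\beta)$ in expectation.

Finally, apply Proposition 2.6 with this $V$ and fresh samples. Using $\sigma^2\omega(r)\le1$,

$$\sigma^2(\dim V)\Delta^2\lesssim r^{-2d}\sigma^2\omega(r)^{\lambda-1}\le r^{-2d+2(\lambda-2)}=r^{4\beta-4}\le r^{2\beta}.$$

This completes the proof. ∎

*Proof of Corollary 2.10.* Each term of $I_{\rm den}$ and $I_{\rm geo}$, divided by $t^d$, is nondecreasing. Multiplying a term by a constant therefore changes $h_*$ and $r_*$ only by a constant factor. Likewise, the resolution defined by a sum of terms is comparable to the smallest resolution defined by one of them.

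(a) Since $1/e\le\omega(t)\le1$ for $t\ge\sigma$, we have $h_*\asymp n^{-1/(2s+d)}$. For $t\ge\sigma$ we also have $\nu(t)\asymp t^{2\beta}/\sigma^2$. Hence

$$r_*\vee\sigma\asymp\min\big\{(1+m)^{-1/d},(\sigma^2D/n)^{1/(2\beta+d)}\big\}\vee\sigma.$$

The claim follows because $\sigma^\beta\le n^{-(s+1)/(2s+d)}$.

(b) For fixed $\sigma$, we have $\log(1/\omega(t))\asymp t^{-1}\log(2/t)$ and $\nu(t)\asymp t^{4\beta+d}$. Substitute these into (2).

(c) We have $h_*(m,n)\asymp\min\{h_*(m,0),h_*(0,n)\}$. So it suffices to show that $r_*^\beta\le C_Dh_*^{s+1}$ for all sample sizes.

Let $h=h_*$ and $r=\lambda h^{(s+1)/\beta}$, where $\lambda=2+(4D)^{1/(2\beta)}$. The claim is trivial if $r>1$. Otherwise $2h\le r\le1$ and $I_{\rm den}(h)=1$. By (4),

$$\omega(h)\le\omega(2h)^2\le\frac{4h^2}{\sigma^2}\,\omega(r).$$

Therefore

$$I_{\rm geo}(r)\ge mh^{2s+d}+\frac{\lambda^{2\beta}}{4D}\,nh^{2s+d}\omega(h)\ge1,$$

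and $r_*\le r$. ∎

### 3.8 Analysis for IDM on noisy data

*Proof of Proposition 2.1.* For $i\ne J$, put $v_i=Y_i-Y_J$. Shifting a centered Gaussian can only decrease the probability of a centered ball [3]. Hence

$$\mathbb P(\|v_i\|^2\le\sigma^2D)\le\mathbb P(\chi_D^2\le D/2)\le e^{-cD}.$$

By a union bound, with probability at least $1-1/n$, every $i\ne J$ satisfies $\|v_i\|^2\ge\sigma^2D$ and $\langle\xi,v_i\rangle\le3\sqrt{\log n}\,\|v_i\|$. On this event, the ratio of the weight of $Y_i$ to that of $Y_J$ is

$$\exp\Big(\frac{\langle\xi,v_i\rangle}h-\frac{\|v_i\|^2}{2h^2}\Big)\le\exp\Big(-\frac{\|v_i\|^2}{4h^2}\Big)\le n^{-2}.$$

Summing over $i\ne J$ proves the claim. ∎

## References

[1] E. Aamari and C. Levrard. Nonasymptotic rates for manifold, tangent space and curvature estimation. *Ann. Statist.*, 2019.

[2] I. Azangulov, G. Deligiannidis and J. Rousseau. Convergence of diffusion models under the manifold hypothesis in high-dimensions. Preprint, 2024.

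[3] T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.*, 1955.

[4] H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*, 1976.

[5] J. Capitao-Miniconi, É. Gassiat and L. Lehéricy. Support and distribution inference from noisy data. Preprint, 2023.

[6] G. Daras, Y. Cherapanamjeri and C. Daskalakis. How much is a noisy image worth? Data scaling laws for Ambient Diffusion. *ICLR*, 2025.

[7] J. Dedecker and B. Michel. Minimax rates of convergence for Wasserstein deconvolution with supersmooth errors in any dimension. *J. Multivariate Anal.*, 2013.

[8] A. Delaigle, J. Fan and R. J. Carroll. A design-adaptive local polynomial estimator for the errors-in-variables problem. *J. Amer. Statist. Assoc.*, 2009.

[9] V. Divol. Measure estimation on manifolds: an optimal transport approach. *Probab. Theory Related Fields*, 2022.

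[10] N. Doss, Y. Wu, P. Yang and H. H. Zhou. Optimal estimation of high-dimensional Gaussian location mixtures. *Ann. Statist.*, 2023.

[11] C. Fefferman, S. Ivanov, M. Lassas and H. Narayanan. Fitting a manifold of large reach to noisy data. Preprint, 2019.

[12] G. Fu, T. Suzuki, W. S. Lee and A. Nitanda. Intrinsic Wasserstein rates for score-based generative models on smooth manifolds. arXiv:2605.15822, 2026.

[13] C. Genovese, M. Perone-Pacifico, I. Verdinelli and L. Wasserman. Manifold estimation and singular deconvolution under Hausdorff loss. *Ann. Statist.*, 2012.

[14] C. G. Khatri. On certain inequalities for normal distributions and their applications to simultaneous confidence bounds. *Ann. Math. Statist.*, 1967.

[15] M. Kohler and A. Krzyżak. Optimal global rates of convergence for interpolation problems with random design. *Statist. Probab. Lett.*, 2013.

[16] D. Krieg and M. Sonnleitner. Random points are optimal for the approximation of Sobolev functions. *IMA J. Numer. Anal.*, 2024.

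[17] X. Chen, A. Guntuboyina and Y. Zhang. On Bayes risk lower bounds. *J. Mach. Learn. Res.*, 2016.

[18] H. Lu, Q. Wu and Y. Yu. Stochastic forward-backward deconvolution: training diffusion models with finite noisy datasets. *ICML*, 2025.

[19] Y. Lyu, T. M. Nguyen, Y. Qian and X. T. Tong. Resolving memorization in empirical diffusion model for manifold data in high-dimensional spaces. arXiv:2505.02508, 2025.

[20] A. Meister. Deconvolving compactly supported densities. *Math. Methods Statist.*, 2007.

[21] J. Niles-Weed and Q. Berthet. Minimax estimation of smooth densities in Wasserstein distance. *Ann. Statist.*, 2022.

[22] Z. Shen, Y.-P. Hsieh and N. He. Manifold generalization provably proceeds memorization in diffusion models. arXiv:2603.23792, 2026.

[23] Z. Šidák. Rectangular confidence regions for the means of multivariate normal distributions. *J. Amer. Statist. Assoc.*, 1967.

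[24] L. A. Stefanski. Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Comm. Statist. Theory Methods*, 1989.

[25] R. Tang and Y. Yang. Adaptivity of diffusion models to manifold structures. *AISTATS*, 2024.

[26] Y. Wu and P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.*, 2020.

[27] Z. Yao, J. Su, B. Li and S.-T. Yau. Manifold fitting. Preprint, 2023.
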